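# THE BOUNDED CONTINUOUS ACTIVATIONS FOR WHICH SHALLOW NETWORK LEAST SQUARES IS CONSISTENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the bounded, continuous, nonconstant activation functions for which least squares over networks with one hidden layer is universally consistent. Hidden weights are free, output weights are bounded in $\ell_1$, and consistency is required of every minimizer up to a vanishing tolerance. The response may be twice censored, independently and with an observation probability bounded below. Some growth of the networks gives consistency if and only if single neurons have finite fat-shattering dimension at every scale. For periodic functions of logarithmico-exponential phases the criterion becomes explicit. In particular, $\sin\psi(|t|)$ is consistent exactly when $\psi(t)=c\log t+O(\log\log t)$. Thus $\sin\log|t|$ and $\sin\log\log|t|$ are consistent in every dimension, and $\sin\sqrt{\log|t|}$ in none. In general the answer depends on the dimension: for every $d$, some smooth activation is consistent with $d$ inputs but not with $d+1$.

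*Keywords.* Neural networks, least squares, activation function, universal consistency, twice censored data.

2020 Mathematics Subject Classification. Primary 62G08; Secondary 62N02, 68T07.

## 1. Introduction

The role of the activation function in approximation is well understood. Hornik (1991) [11] proved that every bounded, continuous, nonconstant activation gives a dense class of networks. Leshno et al. (1993) [18] showed that a continuous activation does so exactly when it is not a polynomial, whatever the dimension.

For estimation, the known results are sufficient conditions and examples. White (1990) [24] proved consistency of least squares with bounds on all weights. Lugosi and Zeger (1995) [19] allowed free hidden weights for monotone squashing functions; see also [9, Chapter 16]. Karpinski and Macintyre (1997) [13] bounded the capacity of Pfaffian networks. Kratsios et al. (2026) [17] obtained finite sample complexity for all o-minimally definable networks, a hypothesis that excludes activations oscillating infinitely often. In the other direction, the sine has infinite VC dimension, and further activations of infinite capacity appear in Sontag (1992) [21], Yarotsky (2021) [25] and Cheng et al. (2026) [4]. Infinite capacity alone does not settle consistency, because a class of infinite capacity can obey the uniform law of large numbers under every fixed distribution [23].

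Least squares estimation was adapted to right censoring by Kohler et al. (2002) [16]. Kebabi et al. (2011) [14] treated the twice censoring model of Patilea and Rolin (2006) [20]. Idiou, Bourezaz and Laroussi (2025) [12] applied this estimator to neural networks. Their consistency theorem has no hypothesis on the activation, and their examples include the sine and cosine, although the covering bounds they use concern squashing functions. This raises the question of exactly which activations admit such a theorem.

We answer it for bounded continuous activations. To our knowledge, the answer is new even without censoring. Section 2 defines the networks and the estimator. Section 3 proves a necessary and sufficient condition, reduces it to one dimension for a large class of activations, makes it explicit for logarithmico-exponential phases, and shows that in general it depends on the dimension. Section 4 compares examples.

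## 2. Neural network space

Throughout, $\sigma:\mathbb R\to\mathbb R$ is bounded, continuous and nonconstant. A *neuron* is a function $x\mapsto\sigma(w\cdot x+b)$ on $\mathbb R^d$. Put

$$\mathcal L(k,B)=\Big\{\zeta_0+\sum_{i=1}^k\zeta_i\,\sigma(w_i\cdot x+b_i):\ w_i\in\mathbb R^d,\ b_i\in\mathbb R,\ \sum_{i=0}^k|\zeta_i|\le B\Big\}.\tag{2.1}$$

This is the class of [12], with the constraint read in absolute values as in [9]. By [11, Theorems 1 and 2], the union of these classes is dense in $L_2$ of every finite Borel measure, and in the continuous functions on every compact set.

Let $X\in\mathbb R^d$ have an arbitrary law $\wp$, and let $q(x)=E(Y\mid X=x)$. We observe $n$ independent copies of $(X,Z,A)$, where $Z=\max(\min(Y,R),L)$ and

$$A=\begin{cases}0&\text{if }L<Y<R,\\1&\text{if }L<R\le Y,\\2&\text{if }\min(Y,R)\le L.\end{cases}$$

Write $G(t)=P(L<t)P(R>t)$, and let $G_n\ge0$ be an estimator of $G$. We assume the following.

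- **H1**: $(X,Y)$, $R$ and $L$ are independent.
- **H2**: $Y\in[a,K]$ almost surely, where $0\le a<K<\infty$, and $\inf_{[a,K]}G>0$.
- **H3**: $\sup_{[a,K]}|G_n-G|\to0$ almost surely.

In [12], $G_n$ is the product of two product-limit estimators, and H3 is taken from [20]. An *uncensored* law is one with $G=1$ on $[a,K]$, and then we take $G_n=1$.

The empirical loss is

$$\hat{\mathcal E}_n(g)=\frac1n\sum_{i=1}^n1_{\{A_i=0\}}\frac{|g(X_i)-Z_i|^2}{G_n(Z_i)},$$

with terms of zero denominator omitted. Its infimum need not be attained. A *least squares estimator* is therefore any measurable sequence $q_n=[\tilde q_n]$, where $[g]=\max(0,\min(g,K))$, $\tilde q_n\in\mathcal L(k_n,B_n)$, and

$$\hat{\mathcal E}_n(\tilde q_n)\le\inf_{g\in\mathcal L(k_n,B_n)}\hat{\mathcal E}_n(g)+\eta_n\tag{2.2}$$

for some deterministic tolerance $\eta_n\to0$.

We call $\sigma$ **consistent in dimension $d$** if there are sequences $k_n,B_n\to\infty$ such that, whenever H1–H3 hold, every least squares estimator satisfies $\int(q_n-q)^2d\wp\to0$ almost surely.

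A uniformly bounded class $\mathcal G$ *shatters* $x_1,\dots,x_N$ at levels $\alpha<\beta$ if, for every $S\subset\{1,\dots,N\}$, some $g\in\mathcal G$ has $g(x_j)\ge\beta$ for $j\in S$ and $g(x_j)\le\alpha$ for $j\notin S$. We call $\mathcal G$ *tame* if, for each $\alpha<\beta$, the shattered sets have bounded size. By rounding thresholds, this is equivalent to finite fat-shattering dimension at every scale. We call $\sigma$ **tame in dimension $d$** if its neurons on $\mathbb R^d$ form a tame class.

Let $\mathcal N_{\mathcal G}(\varepsilon,n)$ be the largest $\varepsilon$-covering number, in the supremum norm, of the restriction of $\mathcal G$ to $n$ points. Alon et al. [1] proved that $\log\mathcal N_{\mathcal G}(\varepsilon,n)=O(\log^2n)$ for a tame class and fixed $\varepsilon$. A shattered set of size $n$ gives $2^n$ separated vectors. Hence

$$\mathcal G\text{ is tame}\iff\log\mathcal N_{\mathcal G}(\varepsilon,n)=o(n)\text{ for every }\varepsilon>0.\tag{2.3}$$

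It follows that tameness is preserved by uniform approximation, and by applying a fixed continuous function to members of finitely many tame classes.

## 3. Results for the censored neural network estimator

### 3.1. The criterion

**Theorem 3.1.** *A bounded, continuous, nonconstant activation is consistent in dimension $d$ if and only if it is tame in dimension $d$. More precisely:*

*(i) If it is tame, there is a sequence $r_n\to0$, depending only on $\sigma$ and $d$, with the following property. If $k_n,B_n\to\infty$, $B_nr_n\to0$ and H1–H3 hold, then every least squares estimator satisfies $\int(q_n-q)^2d\wp\to0$ almost surely and in mean.*

*(ii) If it is not tame, then for all sequences $k_n,B_n\to\infty$ there are an uncensored law with bounded $X$ and a least squares estimator such that $\int(q_n-q)^2d\wp\to9K^2/16$ almost surely along a deterministic subsequence.*

Part (i) uses standard tools, all found in [3]. Part (ii) adapts the law to a sequence of sample sizes, an idea from Devroye [5]. It also needs overfitting on almost all of the mass at once, which we obtain from the affine invariance of neurons.

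*Proof of (i).* Let $r_n$ be the supremum over $x_1,\dots,x_n$ of $E\sup_g|n^{-1}\sum_i\epsilon_ig(x_i)|$. Here the $\epsilon_i$ are independent random signs, and $g$ is a neuron or the constant $1$. By (2.3) and the maximal inequality for finite classes, $r_n\to0$.

Let $\mathcal E_n$ be the loss with $G$ in place of $G_n$. Since $P(A=0\mid X,Y)=G(Y)$, its mean is $\mathcal E(g)=E|g(X)-Y|^2$. Put

$$\Delta_n=\sup_{g\in\mathcal L(k_n,B_n)}|\mathcal E_n([g])-\mathcal E([g])|.$$

The summands are uniformly bounded and uniformly Lipschitz in $g(X_i)$. Symmetrization and contraction give $E\Delta_n\le C(B_nr_n+n^{-1/2})\to0$. The bounded difference inequality and the Borel–Cantelli lemma give $\Delta_n\to0$ almost surely. By H2 and H3, the same holds with $\hat{\mathcal E}_n$ in place of $\mathcal E_n$.

A fixed network $g$ belongs to $\mathcal L(k_n,B_n)$ for large $n$. Truncation does not increase the loss, so

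$$\hat{\mathcal E}_n(q_n)\le\hat{\mathcal E}_n(g)+\eta_n\to\mathcal E(g)\quad\text{a.s.}$$

Thus $\limsup\int(q_n-q)^2d\wp\le\int(g-q)^2d\wp$ almost surely. Density and bounded convergence finish the proof.

*Proof of (ii).* **Step 1: interpolation on one set.** We first prove the following property.

> **(P)** There are a constant $C$ and integers $k(\delta)$, $\delta>0$, such that for all $N$ and $\delta$ there is an $N$-point set on which every function with values in $[-1,1]$ is within $\delta$ of a member of $\mathcal L(k(\delta),C)$.

Suppose that arbitrarily large sets are shattered at levels $\alpha<\beta$. Put $c=(\alpha+\beta)/2$, $\gamma=(\beta-\alpha)/2$ and $\Gamma=\sup|\sigma-c|\ge\gamma$. Let $v$ be a function on a shattered set with $|v|\le\rho$. Choose a neuron $g$ such that $g-c\in[\gamma,\Gamma]$ where $v\ge0$, and $g-c\in[-\Gamma,-\gamma]$ where $v<0$. Then

$$\Big|v-\frac{\rho}{2\Gamma}(g-c)\Big|\le\Big(1-\frac{\gamma}{2\Gamma}\Big)\rho .$$

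Iterating from $\rho=1$ proves (P) with $C=(1+|c|)/\gamma$. Translates and dilates of the set in (P) have the same property.

**Step 2: interpolation on many sets at once.** Let $U_1,\dots,U_M$ be disjoint open balls with centres $c_1,\dots,c_M$. We claim that there are constants $k_0,B_0,C_0$, independent of $N$ and $\delta$, with the following property. For all $N$ and $\delta$, each $U_i$ contains $N$ disjoint closed balls such that every $[0,K]$-valued function $v$ that is constant on each of these $MN$ balls is within $\delta$, on their union, of a member of

$$\mathcal L\big(k_0+Mk(\delta/C_0),\,B_0\big).\tag{3.1}$$

A dense subspace of $\mathbb R^M$ is the whole space, so there are networks $u_i$ with $u_i(c_j)=1_{\{i=j\}}$. Let $\varepsilon=\delta/C_0$. For $i=1,\dots,M$ in turn, use (P) to choose an $N$-point set $\Omega_i\subset U_i$ and a finite family $\mathcal G_i\subset\mathcal L(k(\varepsilon),C)$ such that:

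- every $[-1,1]$-valued function on $\Omega_i$ is within $2\varepsilon$ of a member of $\mathcal G_i$;
- on $\Omega_i$, every $u_j$ and every member of $\mathcal G_1\cup\dots\cup\mathcal G_{i-1}$ is within $\varepsilon$ of its value at $c_i$.

The second condition holds if $\Omega_i$ is close enough to $c_i$. Around the points of each $\Omega_i$, place disjoint closed balls inside $U_i$. Make them so small that every $u_j$ and every member of $\bigcup_j\mathcal G_j$ oscillates by at most $\varepsilon$ on each.

Put $C'=C\max(1,\sup|\sigma|)$ and $\rho_i=K(1+C')^{M-i}$. Given $v$, choose $g_M,\dots,g_1$ in this order. By induction, $|v-\sum_{j>i}\rho_jg_j|\le\rho_i$. So we can take $g_i\in\mathcal G_i$ with

$$\Big|v-\sum_{j\ge i}\rho_jg_j\Big|\le2\varepsilon\rho_i\quad\text{on }\Omega_i.$$

Define

$$f=\sum_j\rho_jg_j-\sum_ie_iu_i,\qquad e_i=\sum_{j<i}\rho_jg_j(c_i),$$

and note that $|e_i|\le\rho_0$. On $\Omega_i$,

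$$f-v=\Big(\sum_{j\ge i}\rho_jg_j-v\Big)+\sum_{j<i}\rho_j\big(g_j-g_j(c_i)\big)+\Big(e_i-\sum_le_lu_l\Big).$$

Hence $|f-v|\le4M\rho_0\varepsilon$ on $\Omega_i$, and $|f-v|\le6M\rho_0\varepsilon$ on the balls. Take $C_0=6M\rho_0$. The output weights of $f$ have an $\ell_1$ bound independent of $N$ and $\delta$, which proves the claim.

**Step 3: the law.** Start with one closed ball. At stage $m$, apply Step 2 to the interiors of the balls of the previous generation, with $\delta_m=2^{-m}$. First choose $n_m>n_{m-1}$ so that $\mathcal L(k_{n_m},B_{n_m})$ contains (3.1). Then take $N=2^mn_m^2$, and radii at most $2^{-m}$.

Let $\wp$ give equal mass to the balls of each generation. Let $Y$ be independent of $X$ and uniform on $\{K/2,K\}$, so that $q=3K/4$.

With probability at least $1-2^{-m}$, the points $X_1,\dots,X_{n_m}$ lie in distinct balls of generation $m$. On this event, let $\tilde q_{n_m}$ be within $\delta_m$ of the function equal to $Y_i$ on the ball containing $X_i$, and to $0$ on the other balls. There are finitely many such functions, so the choice is measurable. The loss is at most $\delta_m^2$, and $q_{n_m}\le\delta_m$ on a set of mass at least $1-2^{-m}$.

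Put $\eta_n=\delta_m^2$ for $n_{m-1}<n\le n_m$, with $n_0=0$. In all remaining cases, take the first network satisfying (2.2) in a countable dense set of parameters. The Borel–Cantelli lemma gives the result. □

**Remark 3.2.** If (P) holds with $k(\delta)=1$, then $n_m$ can be chosen before $\delta_m$. Taking $\delta_m=\min(2^{-m},\eta_{n_m}^{1/2})$ shows that (ii) then holds for every prescribed positive tolerance, however small.

### 3.2. Reduction to one dimension

Put $\tau_\pm(s)=\sigma(\pm e^s)$. We call $\sigma$ *scale continuous* if $\tau_+$ and $\tau_-$ are uniformly continuous. This holds when $t\sigma'(t)$ is bounded. It implies that

$$\omega(\varepsilon)=\sup\{|\sigma(t)-\sigma(t')|:|t-t'|\le\varepsilon|t|\}\to0\quad\text{as }\varepsilon\to0.$$

For these activations, neither the dimension nor the choice of minimizer matters.

**Theorem 3.3.** *Let $\sigma$ be bounded, continuous, nonconstant and scale continuous.*

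*(i) For every $d$, $\sigma$ is consistent in dimension $d$ if and only if the translates of $\tau_+$ and the translates of $\tau_-$ form tame classes.*

*(ii) Suppose this condition fails, $k_n,B_n\to\infty$ and $\min(k_n,B_n)=o(n)$. Then there is an uncensored law under which* every *least squares estimator has $\limsup E\int(q_n-q)^2d\wp>0$.*

The condition on translates corresponds to nullness in topological dynamics; see Kerr and Li [15]. The proof uses a linear version, with a count of the pieces, of the preparation theorems of real geometry [6].

**Lemma 3.4.** *For $D\ge1$ and $0<\varepsilon<1$ there is $C$ such that the following holds. For every $n\ge2$ and every subspace $V\subset\mathbb R^n$ of dimension at most $D$, there is a list of at most $n^C$ pairs $(\pi,\kappa)$, with $\pi:\{1,\dots,n\}\to\{1,\dots,D\}$ and $\kappa\in\mathbb R^n$. For each $z\in V$, some pair in the list and some $y\in\mathbb R^D$ satisfy*

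$$|z_j-\kappa_jy_{\pi(j)}|\le\varepsilon|z_j|,\qquad1\le j\le n.$$

*Proof.* The cases $D=1$ and $V=\{0\}$ are clear. We use induction on $D$, and fix $v\in V\setminus\{0\}$.

Given $z$, let $j_*$ minimize $|z_j/v_j|$ among the indices with $v_j\ne0$. Put $u=z_{j_*}/v_{j_*}$ and $z'=z-uv$. Then $|uv_j|\le|z_j|$ and $|z'_j|\le2|z_j|$ for all $j$. The vector $z'$ lies in the proper subspace of $V$ on which coordinate $j_*$ vanishes. The induction hypothesis with $\varepsilon/4$ gives $\pi'$, $\kappa'$ and $y_1,\dots,y_{D-1}$ such that

$$|z_j-v_ju-\kappa'_jy_{\pi'(j)}|\le\tfrac\varepsilon2|z_j|.$$

If $u=0$, keep $(\pi',\kappa')$. Otherwise put $y_D=u$. Both $v_ju$ and $\kappa_j'y_{\pi'(j)}$ have modulus at most $3|z_j|$. Write their sum as $1+t_j$ times the one of larger modulus, with $|t_j|\le1$. Round $t_j$ down to a multiple of $\varepsilon/6$. This defines $\pi(j)$ and $\kappa_j$, and adds an error of at most $\varepsilon|z_j|/2$.

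Given $j_*$, $\pi'$ and $\kappa'$, the pair $(\pi(j),\kappa_j)$ is a step function of $y_{\pi'(j)}/u$ with $O(1/\varepsilon)$ breakpoints. There are $D-1$ such ratios, hence $O(n/\varepsilon)^{D-1}$ outcomes. □

*Proof of Theorem 3.3.* (i) We have $\tau_\pm(\theta+\xi)=\sigma(\pm e^\theta e^\xi)$, so tameness of the neurons implies tameness of the translates.

Conversely, suppose the translates are tame. Separating cases by the signs of $x$ and $y$ shows that $\mathcal D=\{x\mapsto\sigma(yx):y\in\mathbb R\}$ is tame on $\mathbb R$. For $n$ points of $\mathbb R^d$, the vectors $z=(w\cdot x_j+b)_j$ form a space of dimension at most $d+1$. Lemma 3.4 gives $|\sigma(z_j)-\sigma(\kappa_jy_{\pi(j)})|\le\omega(\varepsilon)$. So the neurons have an $(\omega(\varepsilon)+\varepsilon)$-cover of size at most

$$n^C\,\mathcal N_{\mathcal D}(\varepsilon,n)^{d+1}=e^{o(n)}.$$

Now apply (2.3) and Theorem 3.1.

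(ii) We modify Step 3, keeping the law of $Y$. At stage $m$, take $\delta=1/m$. Take $N\ge2$ so large that, for $n=MN$, the class $\mathcal L(k_n,B_n)$ contains (3.1) and $\min(k_n,B_n)\le n/m$.

Replace the $n$ new balls by smaller ones whose centres are in general position. For some $\rho>0$, every hyperplane is within $\rho$ of at most $d$ centres. If the radii are $r$, each neuron therefore oscillates by at most $2\omega(r/\rho)$ on all but $d$ balls. Choose $r\le2^{-m}$ so that this bound is at most $1/(mB_n)$. For $g\in\mathcal L(k_n,B_n)$, the oscillations of $[g]$ on the $n$ balls then sum to at most

$$\frac nm+\min\big(Kdk_n,\ 2dB_n\sup|\sigma|\big)\le\frac{Cn}m .$$

Let $s_l$ be the supremum of $|q_n-q|$ on ball $l$. It follows that $n^{-1}\sum_ls_l^2\le\int(q_n-q)^2d\wp+C/m$, after enlarging $C$.

Let $N_l$ be the number of observations in ball $l$, so that $EN_l^2\le2$. Since $|Y-q|=K/4$, the Cauchy–Schwarz inequality gives

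$$E\hat{\mathcal E}_n(q_n)\ge\frac{K^2}{16}-\frac K{2n}E\sum_lN_ls_l\ge\frac{K^2}{16}-\frac K{\sqrt2}\Big(E\int(q_n-q)^2d\wp+\frac Cm\Big)^{1/2}.$$

Now consider the function equal to the sample mean of $Y$ on each occupied ball and to $0$ on the others. Its expected loss is $(K^2/16)(1-1/n)^n$, and Step 2 approximates it within $1/m$. Hence $E\hat{\mathcal E}_n(q_n)\le K^2/(16e)+o(1)$. Comparing the two bounds proves (ii). □

### 3.3. An explicit classification

Let $\mathcal H$ be Hardy's class of real functions, defined for large $t$, that are built from $t$ and constants by arithmetic operations, $\exp$ and $\log$. It is a field, closed under differentiation and under the substitution $t=e^s$. Its members are eventually monotone [10], so each has a limit in $[-\infty,\infty]$. In particular, $t\psi'(t)$ has a finite limit if $\psi=O(\log t)$, and an infinite limit otherwise.

We call $\psi\in\mathcal H$ *admissible* if, for some real $c$,

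$$\psi(t)=c\log t+O(\log\log t).$$

**Theorem 3.5.** *Let $\sigma$ be continuous and nonconstant, and suppose that*

$$\sigma(\pm t)=\Phi_\pm(\psi_1(t),\dots,\psi_r(t))+o(1),\qquad t\to+\infty,\tag{3.2}$$

*where $\psi_j\in\mathcal H$ and $\Phi_\pm$ are continuous and $2\pi$-periodic in each variable. The following are equivalent:*

*(a) $\sigma$ is consistent in some dimension;*

*(b) $\sigma$ is consistent in every dimension;*

*(c) $\sigma$ has a representation (3.2) in which all phases are admissible.*

*If $r=1$ and $\Phi_+$ is not constant, they hold exactly when $\psi_1$ is admissible. When they fail, Theorem 3.1(ii) holds for every prescribed positive tolerance.*

The scale $\log t$ is familiar from Boshernitzan's equidistribution theorem [2]. We use Weyl's criterion and van der Corput's lemma [22, Chapter VIII, Proposition 2]. The latter says that, on any interval, $|\int e^{iH}|\le3/\lambda$ if $H'$ is monotone with $|H'|\ge\lambda$, and $|\int e^{iH}|\le8/\sqrt\lambda$ if $|H''|\ge\lambda$.

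*Proof.* **Step 1: (c) implies (b).** For either sign we can write

$$\tau_\pm(s)=\chi(s)\,\Phi_\pm(cs+\rho(s))+e(s).$$

Here $c\in\mathbb R^r$, $\chi$ is a continuous cutoff equal to $0$ near $-\infty$ and $1$ near $+\infty$, and $e$ is continuous with finite limits at $\pm\infty$. The function $\rho$ is continuous, constant on some $(-\infty,s_0]$ with $s_0\ge1$, and satisfies $|\rho'(s)|\le C/s$ beyond $s_0$. In particular, $\sigma$ is scale continuous.

The translates of $\chi$ and $e$ are tame, because these functions are uniform limits of step functions with finitely many steps. The translates of $\cos c_js$ and $\sin c_js$ are totally bounded in the supremum norm. By Theorem 3.3, it remains to treat $h=\cos\rho_j$ and $h=\sin\rho_j$. For $\varepsilon\le1/2$ these satisfy

$$|s-s'|\le\varepsilon|s|\ \Longrightarrow\ |h(s)-h(s')|\le C\varepsilon.\tag{3.3}$$

Fix $\xi_1,\dots,\xi_n$. Given a shift $\theta$, let $j_*$ minimize $|\theta+\xi_j|$. Put $u=\theta+\xi_{j_*}$ and $b_j=\xi_j-\xi_{j_*}$, so that $s_j=\theta+\xi_j=u+b_j$ has $|s_j|\ge|u|$. If $u=0$ or $|b_j|>2|u|/\varepsilon$, replace $s_j$ by $b_j$. Otherwise replace it by $u(1+\varepsilon m_j)$, where $m_j=\lfloor b_j/(\varepsilon u)\rfloor=O(\varepsilon^{-2})$. In both cases (3.3) applies.

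The index $j_*$, the division into cases and the integers $m_j$ have $O_\varepsilon(n^2)$ possibilities. The values $h(u(1+\varepsilon m))$, for the $O(\varepsilon^{-2})$ relevant integers $m$, have a number of $\varepsilon$-roundings independent of $n$. So the translates have a $C\varepsilon$-cover of size $O_\varepsilon(n^2)$, and they are tame.

**Step 2: preparation for the converse.** We show that if (c) fails, then the following holds.

> **(P\*)** There is a nondegenerate compact interval $J$ such that, for all $N$ and $\delta$, there are $N$ points of $\mathbb R$ on which every $J$-valued function is within $\delta$ of a neuron.

This excludes tameness in every dimension and gives (P) with $k(\delta)=1$. Theorem 3.1 and Remark 3.2 then apply.

It suffices to treat the sign $+$, and we write $\Phi=\Phi_+$. The integer vectors $m$ for which $m\cdot\psi$ is admissible, and those for which it is $O(\log t)$, form nested subgroups of $\mathbb Z^r$ with torsion-free quotients. After a unimodular change of variables, $\psi=(\psi^1,\psi^2,\psi^3)$, where blocks may be empty and:

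- the components of $\psi^1$ are admissible;
- $\psi^2=O(\log t)$, and no nonzero integer combination of its components is admissible;
- no nonzero integer combination of the components of $\psi^3$ is $O(\log t)$.

Limit points below are taken modulo $2\pi$.

**Step 3: the block $\psi^3$.** Suppose that $(\psi^1,\psi^2)(T)\to u$ along some sequence $T\to\infty$, and that $\Phi(u,\cdot)$ is not constant. Let $J$ be its range. The derivatives of $\psi^1$ and $\psi^2$ are $O(1/t)$. So for small $\eta>0$ and large $T$ in the sequence,

$$|\sigma(wT)-\Phi(u,\psi^3(wT))|<\delta/4,\qquad1\le w\le1+\eta.$$

For every interval $I\subset[1,1+\eta]$ and integer vector $m\ne0$, the first derivative bound gives $\int_Ie^{im\cdot\psi^3(wT)}dw\to0$. Hence, for each nondegenerate $I$ and $y\in J$, and all large $T$ in the sequence, $I$ has an open subinterval on which $|\sigma(wT)-y|<\delta/2$.

Take a finite $\delta/2$-net of $J$, and choose $x_1<x_2<\cdots$ successively from the sequence. At each stage, every interval obtained so far is refined into one subinterval for each value in the net. After $N$ stages, the neurons $\sigma(wx)$ satisfy (P\*).

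If there is no such $u$, compactness gives $\sigma(t)=\Phi(\psi^1(t),\psi^2(t),0)+o(1)$, and we discard $\psi^3$.

**Step 4: the block $\psi^2$.** Write $\psi^1(e^s)=cs+\rho(s)$, where $\rho'(s)=O(1/s)$, and $\psi^2(e^s)=F(s)$. Suppose that $\psi^1(e^T)\to u$ along a sequence $T\to\infty$, and that $\Phi(u,\cdot)$ has a nondegenerate range $J$.

Fix $N$ and $\delta$, and let $\eta>0$ be small. The set $W$ of real $h$ for which $ch$ is within $\eta$ of $0$ modulo $2\pi$ has bounded gaps, by almost periodicity. Choose $h_j\in W$ with $h_j=j\eta T/N+O(1)$, and put $\xi_j=T+h_j$ for $1\le j\le N$.

For $\theta\in W\cap[0,\eta T]$, the point $\psi^1(e^{\theta+\xi_j})$ is within $O(\eta)+o(1)$ of $u$. So, for small $\eta$ and large $T$,

$$|\sigma(e^\theta e^{\xi_j})-\Phi(u,F(\theta+\xi_j))|<\delta/2.\tag{3.4}$$

Let $\theta$ be uniform on $[0,\eta T]$. We claim that, modulo $2\pi$,

$$(c\theta,\ F(\theta+\xi_1),\dots,F(\theta+\xi_N))$$

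converges in law to a vector with independent blocks. The first block has the Haar law on the closure of $c\mathbb R$, and the others are uniform on their tori. Applied to finitely many small open sets, this claim and (3.4) give (P\*) at the points $e^{\xi_j}$.

Characters involving only $c\theta$ have the required limits by direct integration. For the others, we must show that $\int_0^\eta e^{iH(v)}dv\to0$, where

$$H(v)=(m_0\cdot c)Tv+\sum_{j=1}^Nf_j(Tv+\xi_j),\qquad f_j=m_j\cdot F,$$

and the integer vectors $m_1,\dots,m_N$ are not all zero.

Suppose $m_j\ne0$. Then $f_j'$ has a finite limit, so $f_j''$ is integrable at infinity. Moreover $s^2|f_j''(s)|\to\infty$, since otherwise two integrations would make $m_j\cdot\psi^2$ admissible.

Among these functions, choose $f$ whose second derivative has the largest order. Then $f_j''/f''\to\gamma_j$, where the $\gamma_j$ are finite and not all zero. The function $sf'''/f''$ has a limit $-p$, which is also the limit of $\log|f''|/\log s$. The two preceding facts force $1\le p\le2$. Therefore $f''(\lambda T)/f''(T)\to\lambda^{-p}$ locally uniformly in $\lambda>0$, and

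$$\frac{H''(v)}{T^2f''(T)}\longrightarrow\sum_{j=1}^N\gamma_j\Big(1+v+\frac{j\eta}N\Big)^{-p}\quad\text{uniformly on }[0,\eta].$$

The limit is analytic. It is not identically zero, since its continuation is unbounded at the singularity of the first term with $\gamma_j\neq0$. So it has finitely many zeros in $[0,\eta]$. Outside arbitrarily small neighbourhoods of them, $|H''|\to\infty$ uniformly, and the second derivative bound proves the claim.

If there is no such $u$, we discard $\psi^2$ as before. Thus either (P\*) holds, or both half-lines have representations with admissible phases only, which is (c).

Finally, let $r=1$, with $\Phi_+$ nonconstant and $\psi_1$ not admissible. Then Step 3 or Step 4 gives (P\*) directly. □

### 3.4. Dependence on the dimension

Without a hypothesis such as scale continuity, no single dimension decides consistency.

**Theorem 3.6.** *For every $d\ge1$ there is an infinitely differentiable $\sigma_d:\mathbb R\to[0,1]$, with each derivative bounded, that is consistent in dimensions $1,\dots,d$ and in no higher dimension.*

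*Proof.* Tameness passes to lower dimensions by restriction. By Theorem 3.1, we need an activation that is tame in dimension $d$ but not in dimension $D=d+1$.

**Step 1: construction.** Let $Q$ be a large integer depending on $d$. Put

$$\lambda_m=2^{Q^m},\qquad v_i=(\lambda_{Di+1},\dots,\lambda_{Di+D}),\qquad\mu_i=\lambda_{Di+D}.$$

For $i>j\ge0$, the number $a_{ij}=v_i\cdot v_j$ lies in $[\mu_i\mu_j,\frac32\mu_i\mu_j]$. The products $\mu_i\mu_j$ are distinct large powers of two, so the $a_{ij}$ are more than $2$ apart.

Let $\mathcal A$ consist of those $a_{ij}$ for which $2^j$ occurs in the binary expansion of $i$. Let $\varphi\ge0$ be a smooth unimodal function vanishing outside $(-1,1)$, with maximum $\varphi(0)=1$. Define

$$\sigma_d(t)=\sum_{a\in\mathcal A}\varphi(t-a).$$

For $S\subset\{0,\dots,N-1\}$ and $i=2^N+\sum_{j\in S}2^j$, we have $\sigma_d(v_i\cdot v_j)=1_{\{j\in S\}}$ for $j<N$. So $\sigma_d$ is not tame in dimension $D$.

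**Step 2: a matrix estimate.** Consider a square matrix of order $n\le D+1$. Suppose that each entry lies in some interval $[\lambda_m/2,\lambda_m^3]$, with a different $m$ for each entry. We claim that the matrix is invertible, and that the entries of its inverse are at most $4\,n!/\lambda_1$ in modulus.

Compare two terms of the determinant expansion, and cancel their common factors. If $m$ is the largest remaining index, one term exceeds the other in modulus by a factor of at least $\lambda_m/(2\lambda_{m-1}^{3n})\ge2\,n!$, for large $Q$. So $|\det|$ is at least half the largest term. A term of a cofactor, multiplied by the corresponding entry, is a term of the determinant. Every entry is at least $\lambda_1/2$, and the claim follows.

**Step 3: from shattering to a labelled matrix.** Suppose that arbitrarily large sets $\{x_1,\dots,x_N\}\subset\mathbb R^d$ are shattered at levels $\alpha<\beta$, by neurons $\sigma_d\circ\ell_S$ with $\ell_S$ affine. Then $0<\beta\le1$, and $I=\{\varphi\ge\beta\}$ is an interval inside $(-1,1)$. We have $l\in S$ exactly when $\ell_S(x_l)\in a+I$ for some $a\in\mathcal A$. Call this $a$ the *label* of $(S,l)$.

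Let $S$ be uniformly random. For any family $\mathcal F$ of subsets containing the empty set, Jensen's inequality gives

$$E\max\{|F|:F\in\mathcal F,\ F\subset S\}\le\log_2\sum_{F\in\mathcal F}2^{|F|}P(F\subset S)=\log_2|\mathcal F|.\tag{3.5}$$

For fixed reals $c_1,\dots,c_N$, there are $O(N^{d+1})$ sets of the form $\{l:\ell(x_l)\in c_l+I\}$ with $\ell$ affine. Indeed, they are determined by an arrangement of $2N$ hyperplanes in $\mathbb R^{d+1}$. We apply (3.5) to two such families.

- Take $c_l=0$, absorbing the label into $\ell$. The largest subset of $S$ with a common label then has expected size $O(\log N)$.
- Take $c_l$ to be the most probable label at $l$. Then $\sum_l\max_aP\big((S,l)\text{ has label }a\big)=O(\log N)$.

Fix $s$, and choose $S_1,\dots,S_s$ and $l_1,\dots,l_s$ independently and uniformly. With probability at least $2^{-s^2}$, every chosen index belongs to every chosen set. By the two bounds, the probability that a label is repeated within a row or a column is $O(s^3\log N/N)$.

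Taking $N$ large, we obtain for every $s$ an $s\times s$ matrix

$$z_{pl}=w_p\cdot x_l+b_p,\qquad w_p,x_l\in\mathbb R^d.$$

Each entry is within $1$ of a label $a_{i(p,l),\,j(p,l)}$, and no label is repeated in a row or column. In particular, $z_{pl}\in[\mu_i\mu_j/2,\,2\mu_i\mu_j]$. The matrix has rank at most $D$.

**Step 4: the contradiction.** We use the canonical Ramsey theorem of Erdős and Rado [7]. It says that every colouring of the pairs of a sufficiently large ordered set has a subset of any prescribed size on which the colour is of one of four types: constant, an injective function of the smaller element, an injective function of the larger element, or injective.

Colour $\{p<l\}$ by $i(p,l)$, and then by $j(p,l)$. Take the first half of the resulting subset as rows and the second half as columns. We get a $(D+1)\times(D+1)$ submatrix on which each of $i$ and $j$ is constant, an injective function of the row, an injective function of the column, or injective on the entries.

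If $i$ is injective on the entries, then $z_{pl}\in[\mu_i/2,\mu_i^3]$. Step 2 makes the submatrix invertible, contradicting the rank bound.

If $j$ is injective on the entries and $i$ is not, divide the rows or the columns by $\mu_i$. The entries then lie in $[\mu_j/2,2\mu_j]$, and we get the same contradiction.

In the remaining case, since labels are not repeated, one index is an injective function of the row and the other of the column. Thus

$$|z_{pl}-v_{m(p)}\cdot v_{m'(l)}|\le1$$

with $m$ and $m'$ injective. Keep $D$ rows, and number the columns $0,\dots,D$ with $m'(0)$ smallest. Subtracting column $0$ from the others gives the $D\times D$ matrix

$$\big(w_p\cdot(x_l-x_0)\big)_{p,l}=V_1V_2^{\top}+\Xi .$$

Here $V_1$ has rows $v_{m(p)}$, $V_2$ has rows $v_{m'(l)}-v_{m'(0)}$, and the entries of $\Xi$ are at most $2$ in modulus. Step 2 applies to $V_1$ and $V_2$. For large $Q$ it gives $\|V_1^{-1}\Xi V_2^{-\top}\|<1$, so the right side is invertible. The left side has rank at most $d<D$.

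This contradiction shows that $\sigma_d$ is tame in dimension $d$. □

## 4. Examples

### 4.1. Results

In Table 1, each formula specifies the activation for large $|t|$, and any continuous nonconstant extension may be used.

**Table 1.** Consistency according to the activation.

| Activation | Consistent in dimension | Theorem |
|---|---|---|
| Finite limits at $\pm\infty$ (logistic, arctangent, Gaussian squasher, $\sin t/t$) | all | 3.5 |
| $\sin\log\log\lvert t\rvert$ | all | 3.5 |
| $\sin\big((\log\log\lvert t\rvert)^2\big)$, $\ \sin\sqrt{\log\lvert t\rvert}$ | none | 3.3, 3.5 |
| $\sin\log\lvert t\rvert$, $\ \sin\log\lvert t\rvert+\sin(\sqrt2\log\lvert t\rvert)$ | all | 3.5 |
| $\sin\big((\log\lvert t\rvert)^2\big)$, $\ \sin t$, $\ \cos t$ | none | 3.5 |
| $\sigma_d$ | $1,\dots,d$ only | 3.6 |

The activations in the third row are scale continuous. For them, whenever $k_n,B_n\to\infty$ and $k_n=o(n)$, a single law makes every least squares estimator inconsistent, including exact minimizers when they exist. The growth condition of [12] implies $k_n=o(n)$, so the consistency theorem stated there needs a hypothesis on the activation. For the sine and cosine, we have shown that some estimator is inconsistent at every positive tolerance.

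### 4.2. Interpretation and conclusion

For bounded continuous activations, consistency is decided by single neurons, and twice censoring under H1–H3 does not change the answer. The answer is not monotone in the speed of oscillation: the phases $\log\log t$ and $\log t$ are consistent, while the intermediate phase $\sqrt{\log t}$ is not. Unlike universal approximation, it can also change at any prescribed input dimension.

The characterization does not cover unbounded activations or unrestricted output weights, and it does not identify the fastest growth of $B_n$ that preserves consistency.
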